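# The Price of Polynomial Time in Combinatorial Pure Exploration for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration for dueling bandits (CPE-DB), a learner assigns candidates to $\ell$ positions. It uses noisy duels to find the Condorcet winner, the matching that beats every other matching. With known duel probabilities this takes polynomial time. We show that polynomial-time *learners* nevertheless need polynomially more duels than unrestricted ones, unless NP = RP.

An unrestricted learner finds an $\varepsilon$-approximate winner with $\tilde O(\varepsilon^{-2})$ duels per pair of candidates. For polynomial-time learners, the worst-case rate is $\varepsilon^{-2}\min\{\ell,1/\varepsilon\}^2$, up to arbitrarily small powers of $\ell$. This holds for every inverse-polynomial $\varepsilon$ when positions may be left vacant, and for $\varepsilon\le1/\ell$ on arbitrary graphs. The upper bound comes from a linear program in exponentiated prices. For exact identification, we prove a polynomial gap in the total number of duels.

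We also classify nonlinear team preferences. Among analytic scoring rules, only the linear, sine and hyperbolic sine rules can be learned in polynomial time. The majority rule cannot.

## 1. Introduction

Pure exploration in multi-armed bandits asks how many samples are needed to identify the best decision. Combinatorial pure exploration (Chen et al., 2014) treats exponentially large decision classes, such as the matchings of a graph. Dueling bandits (Yue et al., 2012) replace numerical rewards by comparisons, which are often easier to collect.

Chen et al. (2020) combined these two settings in CPE-DB. Candidates must be assigned to positions, and each sample compares two candidates for one position. Their algorithm CAR-Cond identifies the Condorcet winner with polynomial running time per round. They asked whether an efficient algorithm can have a sample complexity that meets a lower bound. They also asked about preference functions that are not linear.

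One might expect efficiency to cost little, since the offline problem is a linear program. However, that program relies on the existence of a Condorcet winner, which an arbitrarily small estimation error can destroy. We determine how much error a polynomial-time algorithm can tolerate. Our contributions are as follows.

1. We give an efficient PAC algorithm whose sample complexity depends on no gap (Theorem 1). We also give an exact algorithm governed by a stability radius $\rho_*$, which can be arbitrarily larger than the gaps in the bound for CAR-Cond (Theorem 2).
2. Assuming NP ≠ RP, we prove that the PAC algorithm is essentially optimal among efficient algorithms in the number of duels per pair (Theorem 3). Efficient exact algorithms lose a factor of almost $\ell$ in the total number of duels (Theorem 4). Thus, at fixed confidence, no efficient algorithm attains the information-theoretic sample complexity.
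3. We prove a dichotomy for preferences that depend nonlinearly on the fraction of positions won (Theorem 5).

The table summarizes the linear case. It omits logarithms and arbitrarily small powers of $\ell$.

| Task and cost | Unlimited time | Efficient, upper bound | Efficient, lower bound |
|---|---|---|---|
| PAC, duels per pair, vacancies allowed, $\varepsilon\ge1/\ell$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| PAC, duels per pair, all graphs, $\varepsilon\le1/\ell$ | $\varepsilon^{-2}$ | $\ell^2\varepsilon^{-2}$ | $\ell^2\varepsilon^{-2}$ |
| Exact, total duels, bounded degree | $\ell\rho_*^{-2}$ | $\ell^3\rho_*^{-2}$ | $\ell^2\rho_*^{-2}$ |

### 1.1 Related Works

**Combinatorial pure exploration and dueling bandits.** For numerical rewards, Chen et al. (2014) and Katz-Samuels et al. (2020) obtain efficient algorithms from an offline oracle. There the optimum for the estimated rewards is nearly optimal for the true ones. Condorcet identification for one position is studied by Karnin (2016), Maiti et al. (2024) and Saad et al. (2026). Karnin and Saad et al. exploit duels between suboptimal arms, as our stability radius does. With one position all arms can be listed, so computation is no obstacle.

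**Popular matchings.** For ordinal preferences, an undefeated matching is called popular. Kavitha et al. (2011) introduced the linear programming approach to popularity. Kavitha et al. (2022) find popular assignments by adjusting dual prices, and Csáji (2023) treats integral comparison margins. We use the same dual certificates. Those algorithms take exact preferences as input, whereas our estimates may admit no popular assignment. Minimizing unpopularity is NP-hard (McCutchen, 2008). That result does not give our lower bounds, because our instances must have a Condorcet winner.

**Computational–statistical gaps.** Gaps based on NP-hardness are known for reinforcement learning (Kane et al., 2022), for specially constructed bandit classes (Brukhim et al., 2025) and for PAC learning (Blanc et al., 2025). Like Kane et al. and Blanc et al., we simulate data that the learner cannot tell from a legal instance. We also borrow moment matching from functional estimation (Lepski et al., 1999; Cai and Low, 2011), and the exponentiation of potentials from work on payoff games (Schewe, 2009).

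## 2. Problem Formulation

A bipartite graph $G$ has $n$ candidates, $\ell$ positions, $m$ edges and no isolated vertex. Let $C_j$ be the set of candidates adjacent to position $j$. The decision class $\mathcal M$ consists of the matchings that fill all positions, and we assume $|\mathcal M|\ge2$. We write $M(j)$ for the candidate at position $j$.

In a duel at position $j$, candidate $c$ beats candidate $b$ with unknown probability $\frac12+A_j(c,b)$. Each matrix $A_j$ is skew-symmetric, and duels are independent. There are $K=\sum_j\binom{|C_j|}2$ pairs that can be dueled. The preference for $M'$ over $M$ is
$$f(M',M)=\frac12+\frac{W(M',M)}{\ell},\qquad W(M',M)=\sum_jA_j(M'(j),M(j)).$$

**Condorcet winner.** As in Chen et al. (2020), we assume that some $M_*$ satisfies $f(M_*,M)>\frac12$ for all $M\ne M_*$.

**Definition 1 (Loss and stability radius).** Let $d(M',M)$ count the positions at which two matchings differ. Define
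$$\operatorname{loss}(M)=\max_{M'}\frac{W(M',M)}{\ell},\qquad \rho(M)=\max\Big\{0,\max_{M'\ne M}\frac{W(M',M)}{d(M',M)}\Big\},\qquad \rho_*=\min_{M\ne M_*}\rho(M).$$

We have $\operatorname{loss}(M)\le\rho(M)$. Changing each entry of $A$ by at most $\eta$ changes both quantities by at most $\eta$. Hence some entry must move by $\rho_*$ before a second matching becomes undefeated.

Taking $M'=M_*$ shows that $\rho_*$ is at least the smallest Condorcet gap of Chen et al. (2020). It can be much larger. Suppose three candidates for a single position beat each other cyclically by $1/4$, and a fourth barely beats all three. Then $\rho_*=1/4$.

**Objectives and costs.** A *PAC algorithm* returns a matching of loss at most $\varepsilon$ with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,\frac12)$. An *exact algorithm* returns $M_*$ with that probability. Both may choose their duels adaptively.

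The *load* of a run is the largest number of duels played on one pair. The total number of duels lies between the load and $K$ times the load. On graphs of bounded degree, the load is within a constant factor of the number of duels at the busiest position, which is the bottleneck when positions are surveyed in parallel.

An algorithm is *efficient* if its running time is polynomial in $m$, $\ln(1/\delta)$, the number of duels and, in the PAC case, $1/\varepsilon$. CAR-Cond is efficient in this sense.

**Definition 2 (Flexible graph).** A candidate is *private* if it is adjacent to only one position. The graph is *flexible* if it is complete, or if every position has a private candidate.

A private candidate can represent the option of leaving the position vacant. The next proposition is our benchmark.

**Proposition 1 (Unlimited time).** There is a PAC algorithm with load $O(\varepsilon^{-2}\ln(K/\delta))$. For $\varepsilon\le1/40$ and $\delta\le1/4$, load $\Omega(\varepsilon^{-2})$ is necessary in the worst case. There is an exact algorithm that, with probability $1-\delta$, succeeds with load $O(\rho_*^{-2}\ln(K\ln(2/\rho_*)/\delta))$.

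All proofs are in the appendix.

## 3. Efficient Exploration for Condorcet Winner

We first present two algorithms that use an oracle. We then implement the oracle and state the lower bounds.

### 3.1 Efficient PAC Pure Exploration Algorithm

Let $1/\eta$ and $1/\zeta\ge4$ be positive integers. An *$\eta$-estimate* is a family $D$ of skew-symmetric integer matrices with $|\eta D_j(c,b)-A_j(c,b)|\le\eta$ for all $j,c,b$.

The routine $\mathsf{Estimate}(\eta,\delta)$ duels every pair $\lceil2\eta^{-2}\ln(2K/\delta)\rceil$ times. It divides the empirical margins by $\eta$ and rounds them to nearest integers, preserving skew-symmetry. By Hoeffding's inequality, with probability at least $1-\delta$ every empirical margin has error at most $\eta/2$, and then the output is an $\eta$-estimate.

The oracle $\mathsf O(D,\eta,\zeta,F)$ also takes a set $F$ of forbidden edges. It returns a matching or "none". It has a plain version and a *capped* version.

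**Lemma 1 (Oracle).** The oracle runs in time polynomial in $m$, $1/\eta$ and $1/\zeta$. Let $D$ be an $\eta$-estimate and let $\Gamma=5\eta\ln(8m)/\zeta$.

(a) Let $\zeta=1/(4\ell)$. If $M_*$ avoids $F$, the plain oracle returns a matching. Any matching $M$ that it returns lies in $\mathcal M$, avoids $F$ and has $\rho(M)\le\Gamma$.

(b) If $G$ is flexible and $F=\emptyset$, the capped oracle returns $M\in\mathcal M$ with $\operatorname{loss}(M)\le\Gamma+4\zeta$.

> **Algorithm 1: Price-PAC**
> 1. If $G$ is flexible and $\varepsilon>1/\ell$, set $1/\zeta=\lceil8/\varepsilon\rceil$ and use the capped oracle. Otherwise set $\zeta=1/(4\ell)$ and use the plain oracle.
> 2. Set $1/\eta=\lceil10\ln(8m)/(\zeta\varepsilon)\rceil$ and $D=\mathsf{Estimate}(\eta,\delta)$.
> 3. Return $\mathsf O(D,\eta,\zeta,\emptyset)$.

**Theorem 1 (Price-PAC).** Price-PAC is an efficient PAC algorithm with load
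$$O\Big(\frac{\Lambda^2}{\varepsilon^2}\,\ln^2m\,\ln\frac K\delta\Big),$$
where $\Lambda=\min\{\ell,1/\varepsilon\}$ on flexible graphs and $\Lambda=\ell$ on all other graphs.

### 3.2 Efficient Exact Pure Exploration Algorithm

The exact algorithm stops once it has ruled out every other matching. It does not need to confirm the winner's own victories, which may be very narrow.

> **Algorithm 2: Price-Exact**
>
> Set $\zeta=1/(4\ell)$ and use the plain oracle. For $q=1,2,\dots$:
> 1. Set $\eta=2^{-q}$, $D=\mathsf{Estimate}(\eta,\delta/(2q^2))$ and $\hat M=\mathsf O(D,\eta,\zeta,\emptyset)$.
> 2. If $\hat M$ is a matching and $\mathsf O(D,\eta,\zeta,\{e\})$ is "none" for every $e\in\hat M$, return $\hat M$.

**Theorem 2 (Price-Exact).** Price-Exact is efficient. With probability at least $1-\delta$, it returns $M_*$ with load
$$O\Big(\frac{\ell^2}{\rho_*^2}\,\ln^2m\,\ln\frac{K\ln(m/\rho_*)}{\delta}\Big).$$

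### 3.3 Implementation of Oracle

By duality, $M$ is undefeated exactly when the candidates have nonnegative prices $\pi$, vanishing on unused candidates, such that
$$A_j(c,M(j))\le\pi(c)-\pi(M(j))\qquad\text{for all }j\text{ and }c\in C_j.\tag{1}$$
This condition is not jointly convex in the matching and the prices. We exponentiate the prices and use one variable for the product of a matching variable and an exponentiated price.

Let $\lambda=1+\zeta$. There is a variable $z_{jb}\ge0$ for each edge, fixed to zero on $F$, and a variable $s_c\in[0,1]$ for each candidate. Writing $v_c=s_c+\sum_jz_{jc}$, we impose
$$v_c\ge1,\qquad\sum_cs_c\le n-\ell,\qquad\sum_{b\in C_j}\lambda^{D_j(c,b)}z_{jb}\le\lambda v_c\quad\text{for all }j\text{ and }c\in C_j.\tag{2}$$
The capped oracle also imposes $v_c\le\lambda^{1/\eta}$. If this linear program is infeasible, the oracle returns "none".

Otherwise put $x_{jb}=z_{jb}/v_b$. The requirement that each position be filled, $\sum_bx_{jb}=1$, is nonlinear and does not appear in (2). The key observation is that skew-symmetry alone forces $\sum_bx_{jb}\le\lambda$, while the total mass of $x$ is at least $\ell$. So $x$ is automatically close to a fractional assignment.

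Call an edge *heavy* if $x_{jb}\ge1/(8m)$, and a candidate *expensive* if $v_c>8m$. A *defect* of a partial matching is either a position not covered by a heavy edge or an uncovered expensive candidate. The number of defects is affine in the incidence vector, so one maximum-weight matching computation finds a partial matching $Q$ with the fewest defects. The plain oracle returns $Q$. The capped oracle first fills the empty positions of $Q$, which is always possible in a flexible graph.

### 3.4 Lower Bound

Let $\mathcal I_\ell$ be the class of instances with $\ell$ positions, maximum degree at most 8, a private candidate at every position, and a Condorcet winner. These instances are flexible, and $K=O(\ell)$.

**Theorem 3 (PAC lower bound).** Fix rationals $\alpha,\beta>0$ and let $\varepsilon=\ell^{-\beta}$. Unless NP = RP, no efficient algorithm has the following property for all large $\ell$. On every instance in $\mathcal I_\ell$, with probability at least $3/4$, it returns a matching of loss at most $\varepsilon$ with load at most
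$$\ell^{-\alpha}\cdot\frac{\min\{\ell,1/\varepsilon\}^2}{\varepsilon^2}.$$

**Theorem 4 (Exact lower bound).** Fix rationals $\alpha,\beta>0$ and let $r=\ell^{-\beta}$. Unless NP = RP, no efficient algorithm has the following property for all large $\ell$. On every instance in $\mathcal I_\ell$ with $\rho_*\ge r$, with probability at least $3/4$, it returns $M_*$ after at most $\ell^{2-\alpha}/r^2$ duels in total.

Theorem 3 matches Theorem 1. On the instances of Theorem 4, exhaustive search uses only $\tilde O(\ell/r^2)$ duels, by Proposition 1.

In the reductions, each Boolean variable is a long alternating cycle with two states. A falsified clause creates short cycles along which the matching is defeated. A small advantage, spread along the long cycles, makes one satisfying assignment the Condorcet winner. A learner that can measure this advantage reads off the assignment. A learner that cannot must solve the formula.

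## 4. Nonlinear Preference Functions

Suppose two teams play one duel at every position. Let $X_j\in\{\pm1\}$ be the outcome at position $j$, with mean $2A_j(M'(j),M(j))$. As in Chen et al. (2020), a candidate facing itself wins with probability $1/2$. For an odd nondecreasing $\psi:[-1,1]\to[-1,1]$, define
$$f_\psi(M',M)=\frac12+\frac12\,\mathbb E\,\psi\Big(\frac1\ell\sum_jX_j\Big).$$
The choice $\psi(t)=t$ gives $f$. The choice $\psi=\operatorname{sign}$ awards the match to the team that wins most positions. Aziz et al. (2026) study line-ups against one fixed opponent under this rule.

We now define the Condorcet winner using $f_\psi$, and again assume that it exists. The loss of $M$ is $\max_{M'}f_\psi(M',M)-\frac12$. Call $\psi$ *admissible* if it is the sign function, or if it is real analytic on $[-1,1]$, computable in polynomial time, and has $\psi'(0)>0$.

**Theorem 5 (Dichotomy).** Let $\psi$ be admissible.

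(a) If $\psi(t)$ is a multiple of $t$, $\sin(\omega t)$ or $\sinh(\omega t)$, there is an efficient PAC algorithm with the load of Theorem 1, up to a constant depending on $\psi$.

(b) Otherwise, unless NP = RP, no efficient PAC algorithm with $\delta=1/4$ uses a number of duels polynomial in $m$ and $1/\varepsilon$.

Part (b) covers the majority rule and the logistic rule $\psi(t)=\tanh(\omega t)$. The obstacle is purely computational. An entrywise error $\eta$ in $A$ changes $f_\psi$ by at most $\ell\eta$, so exhaustive search succeeds for every $\psi$ with load $O(\ell^2\varepsilon^{-2}\ln(K/\delta))$.

## 5. Conclusion and Future Work

Polynomial time carries a polynomial statistical price in CPE-DB, although the offline problem is easy. Measured in duels per pair, the price is $\min\{\ell,1/\varepsilon\}^2$ on flexible graphs. For most nonlinear team preferences, no polynomial number of duels suffices.

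Several questions remain. Our bounds on the total number of duels for exact identification differ by a factor of $\ell$. We do not know whether the $\varepsilon^{-4}$ upper bound extends to graphs that are not flexible. Our lower bounds concern fixed confidence, and they do not exclude efficient algorithms that are optimal as $\delta\to0$. They also use intransitive duels, so stochastically transitive instances might be easier.

# Appendix

## A. Preliminaries

### A.1 Prices

**Lemma 2.** A matching $M$ has loss zero if and only if (1) holds for some $\pi\ge0$ that vanishes on the candidates unused by $M$. In a flexible graph, such prices can be chosen in $[0,\frac12]$.

*Proof.* The loss is zero exactly when $M$ is a maximum-weight member of $\mathcal M$ for the edge weights $A_j(c,M(j))$. The dual of this assignment problem has free variables $y_j$, variables $\pi(c)\ge0$, and constraints $y_j+\pi(c)\ge A_j(c,M(j))$. Complementary slackness says that $y_j=-\pi(M(j))$ and that unused candidates have price zero. This gives (1).

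If $G$ is complete, subtract the smallest price from all prices. If every position has a private candidate, lower the prices of all private candidates to zero. Both operations preserve (1). Every position $j$ now has a neighbor of price zero, so (1) gives $\pi(M(j))\le\frac12$. ∎

### A.2 Proof of Proposition 1

Suppose all entries are estimated within $\eta$. The minimizer of the empirical loss has true loss at most $2\eta$, which gives the PAC bound. The set of matchings whose empirical $\rho$ is at most $\eta$ contains $M_*$, and it equals $\{M_*\}$ once $2\eta<\rho_*$. For the exact algorithm, use $\eta=2^{-q}$ with confidence $\delta/(2q^2)$ for $q=1,2,\dots$, and stop when this set is a singleton.

For the lower bound, give each position two private candidates, with margin $\pm10\varepsilon$ and independent uniform signs. Given only $c/\varepsilon^2$ outcomes per pair, for a small constant $c$, Pinsker's inequality shows that each sign is guessed wrongly with probability at least $0.4$. Loss at most $\varepsilon$ requires the fraction of wrong signs to be at most $0.1$. Achieving this with probability $3/4$ would make the expected fraction at most $0.35$, a contradiction. ∎

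### A.3 Conventions for the reductions

**Formulas.** Throughout, $\Phi$ is a 3-CNF formula with $N$ clauses, where $N$ is large. Every clause has three distinct variables, and every variable occurs. Short clauses can be padded with three new variables that are forced to be false by seven new clauses. This preserves the number of solutions. By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm solves uniquely satisfiable formulas with probability at least $1/2$.

**Nodes.** A *node* $v$ is a candidate that comes with its own position $\langle v\rangle$. The edge $(\langle v\rangle,v)$ is its *stay edge*. An *arc* $v\to w$ is the edge $(\langle v\rangle,w)$. Stay edges and arcs are called *regular*. They carry utilities, and two regular edges at a position $j$ are compared by $A_j(c,b)=u_j(c)-u_j(b)$.

**Probes and guards.** Some positions have further edges to nodes, called *probes*. Each probe has a specified margin against one *designated* regular edge at its position. It loses to the other regular edges by $1/4$ and ties with other probes.

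A *guarded* position also has three private candidates, called *guards*. They beat each other cyclically by $1/4$. Each guard beats every probe by $1/4$ and loses to every regular edge by $1/4$. All positions with probes are guarded. Consequently:

> (G) A matching that uses a probe or a guard is defeated with $W=1/4$ by switching that one position to a suitable guard.

We pad an instance to $\ell$ positions by adding positions with a single private candidate each.

**Tilting.** To *tilt* an instance toward $M$ by $\kappa$, replace each probability $p$ that $M(j)$ beats another candidate at $j$ by $(1-\kappa)p+\kappa$. Entries change by at most $\kappa$. By coupling, the law of any run with at most $T$ duels changes by at most $T\kappa$ in total variation. If $M$ has loss zero and no duel is deterministic, tilting makes $M$ the Condorcet winner.

## B. Omitted Proofs in Section 3

### B.1 Proof of Lemma 1

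The coefficients of (2) have $O(\eta^{-1}\ln(1/\zeta))$ bits, which gives the running time.

**Feasibility.** Suppose $M_*$ avoids $F$, and take its prices $\pi_*$ from Lemma 2. Set $z_{jb}=\lambda^{\pi_*(b)/\eta}$ for $b=M_*(j)$, and $s_c=1$ for unused $c$. Set all other variables to zero. Then $v_c=\lambda^{\pi_*(c)/\eta}\ge1$ and $\sum_cs_c=n-\ell$. For $b=M_*(j)$,
$$\eta D_j(c,b)+\pi_*(b)\le A_j(c,b)+\eta+\pi_*(b)\le\eta+\pi_*(c).$$
This is the last constraint of (2). In a flexible graph the cap holds as well.

**Mass.** Now take any solution of (2). Put $k_j(c,b)=\lambda^{D_j(c,b)}v_b/v_c$. Skew-symmetry gives $k_j(c,b)k_j(b,c)=1$, and hence $k_j(c,b)+k_j(b,c)\ge2$. The last constraint of (2) reads $\sum_bk_j(c,b)x_{jb}\le\lambda$. Multiplying it by $x_{jc}$ and summing over $c$ yields
$$\Big(\sum_bx_{jb}\Big)^2\le\sum_{c,b}x_{jc}\,k_j(c,b)\,x_{jb}\le\lambda\sum_cx_{jc}.$$
So every position has mass at most $\lambda$. Candidate $c$ has mass $x(c):=\sum_jx_{jc}=1-s_c/v_c\le1$. Since $v_c\ge1$, the total mass $X$ satisfies
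$$\ell\le n-\sum_cs_c\le X\le\lambda\ell.$$

**Defects.** The vector $x/\lambda$ lies in the bipartite matching polytope, so it is the mean of a random partial matching. In expectation, this matching leaves $\ell-X/\lambda\le\zeta\ell$ positions empty and uses at most $1/8$ edges that are not heavy. An expensive candidate $c$ is uncovered with probability
$$1-\frac{x(c)}\lambda=\frac{s_c}{v_c}+\frac{\zeta x(c)}\lambda\le\frac1{8m}+\frac{\zeta x(c)}\lambda.$$
These probabilities sum to at most $1/8+\zeta\ell$, because $n\le m$. The number $t$ of defects of $Q$ therefore satisfies
$$t\le2\zeta\ell+\tfrac14.\tag{3}$$

**Approximate prices.** Let $\pi(c)=\eta\log_\lambda v_c\ge0$ and $\tau=\eta\log_\lambda(8m)$. Since $\ln\lambda\ge\zeta/2$, we have $2\tau+2\eta\le\Gamma$. A candidate that is not expensive has price at most $\tau$. For a heavy edge $(j,b)$, the program gives $\lambda^{D_j(c,b)}v_b/(8m)\le\lambda v_c$. Taking logarithms,
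$$A_j(c,b)\le\pi(c)-\pi(b)+\tau+2\eta\qquad\text{for all }c\in C_j.\tag{4}$$

**Part (a).** Here (3) gives $t=0$. Thus $M=Q$ fills every position by a heavy edge, and in particular avoids $F$. Let $M'$ differ from $M$ on a set $J$ of positions, and sum (4) over $J$ with $c=M'(j)$. Each such $M'(j)$ either equals $M(j')$ for some $j'\in J$, or is unused by $M$ and so has price at most $\tau$. Hence $W(M',M)\le|J|(2\tau+2\eta)\le|J|\Gamma$.

**Part (b).** Since $t$ is an integer, (3) gives $t\le8\zeta\ell/3$. The cap gives $\pi\le1$. Let $M$ be the completion of $Q$ and let $M'\in\mathcal M$. At positions that are not defects, use (4). At the others, use $A_j(c,b)\le\pi(c)-\pi(b)+\frac32$.

The price differences sum to at most the total price of the candidates used by $M'$ and not by $M$. Each of these costs at most $\tau$, or is a defect and costs at most 1. Therefore
$$W(M',M)\le\ell(2\tau+2\eta)+\tfrac32t\le\ell(\Gamma+4\zeta).\qquad∎$$

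### B.2 Proofs of Theorems 1 and 2

In Price-PAC we have $\Gamma\le\varepsilon/2$, and $4\zeta\le\varepsilon/2$ when the capped oracle is used. Also $1/\eta=O(\Lambda\ln m/\varepsilon)$. Theorem 1 now follows from Lemma 1.

For Price-Exact, every $D$ is an $\eta$-estimate with probability at least $1-\delta$. Assume this event. If $\hat M\ne M_*$, then $M_*$ avoids some $e\in\hat M$. The call with $F=\{e\}$ returns a matching, so the algorithm does not stop.

Now suppose $\Gamma=20\ell\eta\ln(8m)<\rho_*$. The only matching that the oracle can return is $M_*$. Hence $\hat M=M_*$, every call that forbids one of its edges returns "none", and the algorithm stops. Summing the geometrically increasing loads of the epochs proves Theorem 2. ∎

### B.3 The gadget for a formula

The gadget has parameters $L\ge2$ and $\gamma>0$. Put $\mu=2\gamma/L$ and $\theta^+=\max\{\theta,0\}$. All its positions are guarded, and all stay edges have utility zero.

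**Variables.** Each variable has a directed ring, divided into one block per occurrence. A block consists of $L$ *plain* arcs of utility zero, followed by a *ramp* of $L$ steps. The tails of the plain arcs are the $L$ *terminals* of the occurrence. A ramp step from $v$ to $w$ has one of two forms.

- A *simple step* is an arc $v\to w$. Its *gain* is its utility.
- A *masked step* has a new detour node $d$, arcs $v\to w$ and $v\to d$ of utility $-\mu$, and an arc $d\to w$ of utility $\theta$. Its gain is $\theta^+-\mu$. Each masked step has its own $\theta$.

The gain of a ramp is the sum of the gains of its steps.

**Clauses.** For each clause and each $i\le L$, order the $i$-th terminals of its three occurrences cyclically. Use the same cyclic order for all $i$, and write $t^+$ for the successor of $t$.

A regular edge $(j,t)$ into a terminal *signals* the value 0 if it is the stay edge, and the value 1 otherwise. For each such edge, add a probe $(j,t^+)$ whose designated edge is $(j,t)$. Set
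$$A_j(t^+,t)=\begin{cases}\gamma&\text{if the signalled value makes the literal of }t\text{ false},\\-2\gamma&\text{otherwise.}\end{cases}$$

The gadget has at most $9NL$ positions. A position has at most three regular edges, two probes and three guards. A candidate has degree at most six.

A matching of regular edges is a permutation of the nodes, and every directed cycle of arcs goes all the way around a ring. So in each ring either all nodes stay, or all nodes other than detour nodes are entered by arcs. We give the variable the value 0 in the first case and 1 in the second. Call a matching *valid* if it uses only regular edges and this assignment satisfies $\Phi$.

**Lemma 3 (Soundness).** A matching of the gadget that is not valid is defeated either with $W=1/4$ by changing one position, or with $W=3\gamma L$ by changing $3L$ positions.

*Proof.* If the matching uses an edge that is not regular, apply (G). Otherwise some clause is false. For each of its $3L$ terminals $t$, let the position holding $t$ take $t^+$ instead. The result is a matching, and each change contributes $\gamma$. ∎

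**Lemma 4 (Completeness).** Let $\sigma$ satisfy $\Phi$, and let all utilities have absolute value at most $1/(100L)$. Suppose every ramp of a variable with value 1 has gain at least $2\gamma$, and every other ramp has gain at most $-2\gamma$. Then a valid matching $M_\sigma$ with assignment $\sigma$ has loss zero.

*Proof.* Let $M_\sigma$ stay on the rings of value 0. On the other rings it follows the arcs, taking a detour exactly when $\theta>0$. We construct prices satisfying (1).

Guards get price zero. In each clause, list the occurrences in cyclic order so that the third is true. Give both ends of all plain arcs in the three blocks the prices $\frac18$, $\frac18+\gamma$ and $\frac18+2\gamma$, respectively. Then (1) holds for every probe whose designated edge is in $M_\sigma$. It also holds between the two regular edges at the position of any terminal.

Consider a ramp $v_0,\dots,v_L$ with step gains $g_1,\dots,g_L$. Its end prices are already fixed and differ by at most $2\gamma$. Put $s=\pi(v_L)-\pi(v_0)-\sum_ig_i$, and define the inner prices by
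$$\pi(v_i)-\pi(v_{i-1})=g_i+s/L.$$
By hypothesis, $s\ge0$ if the variable has value 0, and $s\le0$ if it has value 1. Among regular edges, (1) says that the chosen edge maximizes utility minus price. For a simple step, this follows from the sign of $s$. For a masked step from $v$ to $w$, there are two cases.

- **Value 0.** Here $\pi(w)-\pi(v)\ge\theta^+-\mu$. Set $\pi(d)=\pi(v)-\mu$. Staying is then optimal at $\langle v\rangle$. It is also optimal at $\langle d\rangle$, since $\pi(w)-\pi(d)\ge\theta$.
- **Value 1.** Here $\pi(w)-\pi(v)\le\theta^+-\mu$. Set $\pi(d)=\pi(w)-\theta^+$. At $\langle v\rangle$, taking $d$ is optimal, and so is taking $w$ if $\theta\le0$. At $\langle d\rangle$, staying is optimal, and so is taking $w$ if $\theta>0$.

Finally, $2\gamma\le\sum_i|g_i|\le1/100$ and $|s|\le2/100$. Every node price is thus within $5/100$ of $1/8$, so all prices lie in $[0,\frac14]$. The remaining inequalities in (1) have left side $-1/4$, so they hold too. Only guards are unused, and Lemma 2 applies. ∎

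### B.4 Proof of Theorem 3

Suppose such an algorithm exists. Given $\Phi$, take $\ell=N^{k_0}$, where $k_0$ is a large constant integer and $k_0\beta$ is an integer. Put
$$\Lambda=\min\{\ell,1/\varepsilon\},\qquad L=\Big\lfloor\frac{\Lambda}{100N}\Big\rfloor,\qquad\gamma=8N\varepsilon,\qquad k=\Big\lfloor\frac{\ell^{-\alpha}\Lambda^2}{\varepsilon^2}\Big\rfloor.$$
For large $k_0$ we have $L\ge N$ and $\gamma=o(1)$. Take $R=\lfloor\ell/(9NL)\rfloor\ge\ell/(18NL)$ disjoint copies of the gadget with masked steps, and pad to $\ell$ positions.

**A matching of small loss solves $\Phi$.** Note that $3\gamma L<1/4$. If $M$ is valid in no copy, applying Lemma 3 in all copies gives
$$\operatorname{loss}(M)\ge\frac{3\gamma LR}{\ell}\ge\frac{\gamma}{6N}=\frac43\varepsilon.\tag{5}$$
This holds for all values of the parameters $\theta$.

**Hiding an assignment.** Let $q=\lceil8/\alpha\rceil$ and $h=2^{q+2}\gamma/L$. Let $I$ be the sum of $q$ fair bits. Define $\nu_0$ and $\nu_1$ as the laws of $h(1-2I)$ conditioned on $I$ being odd and even, respectively. Under either conditioning, any $q-1$ of the bits are independent and uniform. So $\nu_0$ and $\nu_1$ have the same moments of every order below $q$.

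Suppose $\sigma$ satisfies $\Phi$. Draw all parameters $\theta$ independently, using $\nu_0$ in the rings of value 0 and $\nu_1$ in the rings of value 1.

Under $\nu_0$, always $\theta<0$, so each ramp has gain $-2\gamma$. Under $\nu_1$, the gain of a ramp is $hZ-2\gamma$, where $Z\sim\mathrm{Bin}(L,2^{1-q})$. This is at least $2\gamma$ when $Z$ is at least half its mean. By the Chernoff bound, this holds for all such ramps except with probability $\ell\exp(-L2^{-q}/4)=o(1)$.

All utilities are $O(\gamma/L)$, so on this event Lemma 4 applies in every copy. Tilt toward the resulting matching by $\kappa=\varepsilon/(\ell K(k+1))$. The tilted instance belongs to $\mathcal I_\ell$. By (5), each of its matchings of loss at most $\varepsilon$ is valid in some copy.

**The assignment is invisible.** A parameter $\theta$ affects only the pair $\{w,d\}$ at $\langle d\rangle$. Encode the first $k$ outcomes of this pair as $y\in\{\pm1\}^k$. Their density with respect to the uniform law is
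$$\mathbb E_\theta\prod_{i=1}^k(1+2\theta y_i)=\sum_{S\subseteq[k]}\mathbb E\big[(2\theta)^{|S|}\big]\prod_{i\in S}y_i.$$
We have $|\theta|\le\bar\theta:=2qh=O(N^2\varepsilon/\Lambda)$. For large $k_0$, it follows that $4k\bar\theta^2=O(N^4\ell^{-\alpha})\le\ell^{-\alpha/2}$. By Parseval's identity, the squared $L^2$ distance between the densities under $\nu_0$ and $\nu_1$ is at most
$$4\sum_{t\ge q}\binom kt(2\bar\theta)^{2t}\le4\sum_{t\ge q}\ell^{-\alpha t/2}\le8\ell^{-4}.$$
Their total variation distance is therefore at most $2\ell^{-2}$.

Consider the table of the first $k$ outcomes of every pair. Call it the *reference table* when all $\theta$ are drawn from $\nu_0$ and there is no tilt. There are at most $\ell$ masked steps. So the table of the random tilted instance is within total variation $2/\ell+Kk\kappa+o(1)=o(1)$ of the reference table.

**The reduction.** Generate the reference table, which does not require $\sigma$, and use it to answer the algorithm's duels. Reject if the algorithm exceeds load $k$ or its polynomial time bound. Otherwise accept if and only if its output is valid in some copy.

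This takes polynomial time and never accepts an unsatisfiable formula. The decision depends only on the table and the algorithm's random bits, however adaptively the algorithm samples. Hence a satisfiable formula is accepted with probability at least $3/4-o(1)$, and NP = RP. ∎

### B.5 Proof of Theorem 4

Let $\Phi$ have a unique satisfying assignment $\sigma$, and choose $\ell=N^{k_0}$ as before. Use one padded gadget with simple steps, with $L=\lfloor\ell/(9N)\rfloor$ and $\gamma=2r$. Give each step gain $\mu$ in the rings of value 1 and gain $-\mu$ in the others.

By Lemma 4, $M_\sigma$ has loss zero. It is the only valid matching, so Lemma 3 gives $\rho(M)\ge\gamma$ for every other $M$. Let $T=\lceil\ell^{2-\alpha}/r^2\rceil$, and tilt toward $M_\sigma$ by $\kappa=r/(\ell T)$. The resulting instance lies in $\mathcal I_\ell$ and has $\rho_*\ge r$.

Run the algorithm instead on the untilted instance with all gains zero, which can be built from $\Phi$ alone. Stop it if it exceeds $T$ duels or its time bound. Replacing gains zero by gains $\pm\mu$ costs $O(\mu^2)$ in KL divergence per duel, and
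$$T\mu^2=O(N^2\ell^{-\alpha})=o(1).$$
By the chain rule, Pinsker's inequality and $T\kappa=o(1)$, the two runs are within total variation $o(1)$. So the simulated run returns $M_\sigma$ with probability at least $3/4-o(1)$. The Valiant–Vazirani theorem gives NP = RP. ∎

## C. Omitted Proofs in Section 4

For $a\in[-1,1]^\ell$, let $\Psi(a)=\mathbb E\,\psi(\frac1\ell\sum_jX_j)$, where the $X_j$ are independent signs with means $a_j$. The function $\Psi$ is affine, nondecreasing and 1-Lipschitz in each coordinate. Comparing $M'$ with $M$ corresponds to $a_j=2A_j(M'(j),M(j))$.

### C.1 Proof of Theorem 5(a)

The linear case and the case $\ell=1$ are immediate, so let $\ell\ge2$. For the hyperbolic sine, put $g(a)=\frac\ell\omega\operatorname{artanh}(a\tanh\frac\omega\ell)$. A sign $X$ with mean $a$ satisfies
$$\mathbb Ee^{\pm\omega X/\ell}=b(a)\,e^{\pm\omega g(a)/\ell},\qquad1\le b(a)\le\cosh(\omega/\ell).$$
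For the sine, monotonicity gives $\omega\le\pi/2$. Put $g(a)=\frac\ell\omega\arctan(a\tan\frac\omega\ell)$. Then $\mathbb Ee^{i\omega X/\ell}=b(a)e^{i\omega g(a)/\ell}$ with $0<b(a)\le1$. In both cases, independence gives
$$\Psi(a)=\Big(\prod_jb(a_j)\Big)\,\psi\Big(\frac1\ell\sum_jg(a_j)\Big),$$
and the product is positive and $O(1)$.

The function $g$ is odd and $O(1)$-Lipschitz, and it maps $[-1,1]$ to itself. So $A'=g(2A)/2$ is a linear instance with the same Condorcet winner. The loss under $f_\psi$ is at most a constant times the loss under $A'$. An estimate of $A$ yields an estimate of $A'$ with a constant factor more error, and we apply the oracle as in Algorithm 1. ∎

### C.2 An expansion of the team preference

Let $\ell$ be odd and $h=1/\ell$, and let $S_n$ be a sum of $n$ fair signs. Define $\nabla\phi(t)=\frac12(\phi(t+h)-\phi(t-h))$, and put
$$U_r=\mathbb E\,\nabla\psi(hS_{\ell-1-2r}),\qquad R_r=1-U_{r+1}/U_r.$$
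The operator $1+\nabla^2$ averages over two additional fair signs. Hence $\mathbb E\,\nabla^3\psi(hS_{\ell-3-2r})=U_r-U_{r+1}=U_rR_r$.

Suppose $a$ has $r$ entries equal to $1$ and $r$ entries equal to $-1$, whose outcomes cancel. Let $e_k$ be the elementary symmetric polynomials of the other entries. Expanding $\Psi$ gives
$$\Psi(a)=\sum_ke_k\,\mathbb E\,\nabla^k\psi(hS_{\ell-2r-k}).$$
The terms with even $k$ vanish by oddness, and $|\nabla^k\psi|\le1$. If the absolute values of the other entries sum to $Y\le\frac12$, then
$$\Psi(a)=U_r\,(e_1+R_re_3)+O(Y^5).\tag{6}$$
If only one of the other entries is nonzero, then $\Psi(a)$ is exactly $U_r$ times that entry.

**Lemma 5.** Let $\psi$ be as in Theorem 5(b). There are an integer $k_1\ge1$ and a sign $\varsigma\in\{\pm1\}$ such that, for all large odd $\ell$ and all $0\le r\le\sqrt\ell$,
$$U_r\ge\ell^{-k_1},\qquad|R_r|\le1,\qquad\varsigma(R_{r+1}-R_r)\ge\ell^{-k_1}.$$

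*Proof.* For the sign function, $U_r=\Pr[S_n=0]$ with $n=\ell-1-2r$. Thus $R_r=-1/(n-1)$, and the claims follow.

Now let $\psi$ be analytic. Let $\psi_0$ be the odd solution of $\psi_0''=c\psi_0$ with $\psi_0'(0)=\psi'(0)$, where $c=\psi'''(0)/\psi'(0)$. It is linear, a sine or a hyperbolic sine, so $\xi=\psi-\psi_0$ is not identically zero. By analyticity, $\xi(t)=\xi_pt^{2p+1}+O(t^{2p+3})$ with $p\ge2$ and $\xi_p\ne0$. Moreover, $\nabla^2\psi_0=\nu\psi_0$ for a number $\nu=O(h^2)$.

Let $n=\ell-5-2r$ and $V_k=\mathbb E\,\nabla^k\psi(hS_n)$. Then $U_{r+2}=V_1$, $U_{r+1}=V_1+V_3$ and $U_r=V_1+2V_3+V_5$. Consequently
$$R_{r+1}-R_r=-\frac{V_1V_5-V_3^2}{U_rU_{r+1}}.$$

For smooth $\phi$, the difference $\nabla^k\phi(t)$ is $h^k$ times an average of $\phi^{(k)}$ over $[t-kh,t+kh]$. Also, $\sqrt h\,S_n$ converges to a standard normal with all moments, uniformly over $r\le\sqrt\ell$. Writing $Z=\mathbb E\,\nabla\psi_0(hS_n)$ and $Y_k=\mathbb E\,\nabla^k\xi(hS_n)$, we obtain
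$$Z=(\psi'(0)+o(1))h,\quad Y_1=O(h^{p+1}),\quad Y_3=O(h^{p+2}),\quad Y_5=(c_p\xi_p+o(1))h^{p+3},$$
where $c_p>0$. Since $V_1=Z+Y_1$, $V_3=\nu Z+Y_3$ and $V_5=\nu^2Z+Y_5$, the terms $\nu^2Z^2$ cancel, and
$$V_1V_5-V_3^2=ZY_5+O(h^{p+5}).$$
This has a fixed sign and order exactly $h^{p+4}$. Finally, $U_r$ and $U_{r+1}$ both equal $(\psi'(0)+o(1))h$. All three claims follow. ∎

### C.3 Proof of Theorem 5(b)

Given $\Phi$, set
$$\ell=18N^2+1,\qquad y=-\varsigma\,\ell^{-k_1-2},\qquad\gamma=\ell^{-k_1}|y|^3,\qquad\varepsilon=\ell^{-k_1}\gamma/2.$$
Lemma 5 gives
$$y^3(R_r-R_0)\le-\gamma\qquad\text{for }1\le r\le3N.\tag{7}$$

**Construction.** Each variable has a directed ring with four consecutive nodes per occurrence. The first is the *terminal* of the occurrence, and the third is *high*. A regular edge has utility $1/2$ if its candidate is high, and zero otherwise. Order the three terminals of each clause cyclically. Define $t^+$, signalled values and valid matchings as in Appendix B.3.

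For each terminal $t$, add two relay nodes $t'$ and $t''$, whose only regular edges are their stay edges. Then add the following probes.

- The probes $(\langle t'\rangle,t'')$ and $(\langle t''\rangle,t^+)$ each have $2A=-y$ against the stay edge.
- Each regular edge $(j,t)$ is the designated edge of a probe $(j,t')$, with $2A_j(t',t)=2y-2R_0y^3+w$. Here $w=\gamma$ if the signalled value makes the literal of $t$ false, and $w=-3\gamma$ otherwise.

Guard exactly the positions that have probes. None of them is adjacent to a high node. There are $18N$ positions, which we pad to $\ell$.

A *probe path* consists of three changes: the holder of $t$ takes $t'$, then $\langle t'\rangle$ takes $t''$, and $\langle t''\rangle$ takes $t^+$. Consider a comparison whose nonzero entries come from $r\le3N$ pairs $(1,-1)$ and $s\le3N$ probe paths, with values $w_1,\dots,w_s$. The entries on the probe paths have power sums
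$$P_1=\sum_iw_i-2sR_0y^3,\qquad P_2=O(Ny^2),\qquad P_3=6sy^3+O(N|y|^5).$$
So $e_1=P_1$ and $e_3=(P_1^3-3P_1P_2+2P_3)/6=2sy^3+O(N^2|y|^5)$. By (6),
$$\Big|\frac{\Psi(a)}{U_r}-\sum_iw_i-2sy^3(R_r-R_0)\Big|=O(\ell^{k_1}N^5|y|^5)\le\frac\gamma2.\tag{8}$$
This remains true if the construction uses a rational number within $y^2$ of $R_0$. Hence the instance can be built in polynomial time.

**Soundness.** A matching that uses a probe or a guard is defeated with $\Psi=U_0/2$, by (G). A regular matching that falsifies a clause is defeated along the three probe paths of that clause, with $\Psi\ge2U_0\gamma$ by (8). So every matching that is not valid has loss at least $U_0\gamma\ge2\varepsilon$.

**Completeness.** Let $M_\sigma$ be valid, and compare any $M'\ne M_\sigma$ with it. An entry $1$ occurs only when a position takes over a high node. The previous holder of that node then moves to its only other candidate, which gives an entry $-1$. Let $r\le3N$ be the number of entries equal to $1$. All other positive entries are at most $3|y|$.

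Suppose first that $M'$ uses a guard, or a probe whose designated edge is not in $M_\sigma$. Then some entry equals $-1/2$. Monotonicity and the Lipschitz bound give
$$\Psi\le-U_r/2+54N|y|<0.$$

Otherwise $M'$ permutes the nodes. The changes $M_\sigma(j)\to M'(j)$ form cycles, which split at the terminals into $s$ probe paths and $r$ ring segments. Each ring segment passes one high node and contributes one pair $(1,-1)$. There are three cases.

- If $r=0$, each cycle consists of the three probe paths of one clause. The clause is satisfied, so their values $w$ sum to at most $-\gamma$. Then (8) gives $\Psi<0$.
- If $r\ge1$ and $s\ge1$, then (7) and (8) give $\Psi/U_r\le s\gamma-2s\gamma+\gamma/2<0$.
- If $r\ge1$ and $s=0$, then $\Psi=0$.

Now tilt toward $M_\sigma$ by $\kappa>0$. No entry of $a$ increases. In the last case an entry $1$ becomes $1-2\kappa$, which gives $\Psi\le-\kappa U_{r-1}<0$. So $M_\sigma$ is the Condorcet winner of the tilted instance.

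**The reduction.** Suppose an efficient PAC algorithm uses at most $T=\operatorname{poly}(m,1/\varepsilon)$ duels. Run it on the untilted instance, stopping it if it exceeds $T$ duels or its time bound. Accept if and only if its output is valid.

An unsatisfiable formula is never accepted. If $\Phi$ is satisfiable, compare this run with a run on the instance tilted by $\kappa=\varepsilon/(2\ell T)$. The tilt changes every loss by at most $\ell\kappa<\varepsilon$, so every matching of loss at most $\varepsilon$ there is valid. The two runs are within total variation $T\kappa=o(1)$. We therefore accept with probability at least $3/4-o(1)$, and NP = RP. ∎
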